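# THE ORDER OF THE STAGES: FINDING THE NARROWEST STAGED PROGRAM FROM SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Abstract

An objective can be optimized in stages when the inputs already read reach the remaining ones through a small state. For a given split, the rank of a stacked cross-Hessian measures that state locally. We ask which stages make it smallest. For every fixed $k$ we give a polynomial-time algorithm that, from Hessian evaluations of an arbitrary real-analytic objective, finds an order of the inputs in which no stage carries more than $k$ numbers, or determines that there is none. The same holds for binary trees, and hence for recognizing tree-structured compositions of unknown smooth maps with $k$-dimensional intermediate values. The standard algorithms for such width problems rely on submodularity, which fails here. Two sets of inputs with states of dimensions $a$ and $b$ can intersect in a set that needs $ab+a+b$, and we prove that this is the worst case. In its place we use a reciprocity law: inputs that suffice to steer a state also suffice to probe the other side of the split. When $k$ is part of the input, both problems are NP-hard.

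## 1 Introduction

The state a staged solver carries depends on the order in which it meets its inputs. A solver for $x_1z+x_2z^2+\dots+x_mz^m$ that reads $z$ first carries one number and collects one term per stage. A solver that reads $z$ last carries all $m$ coefficients. Here the formula reveals the good order. For an expanded polynomial or a black-box program nothing need reveal it, since every pair of inputs may interact and no variable of the program need hold the state.

Anonymous (2026) measures the state at a given split. The cross-Hessian between one block of inputs and the rest, stacked over values of the rest, generically has rank equal to the dimension of the smallest smooth summary of the block, its *interface*. That paper takes the split, or the chain of splits, from a modeler. We ask whether the same second derivatives can choose the stages. There are exponentially many splits and more orders, so measuring each is no answer.

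For each fixed $k$, we decide in polynomial time whether some order, or some binary tree, keeps every interface at dimension $k$ or below, and we construct one when it exists. The algorithm loses nothing in the width and applies to every analytic objective. We know of no earlier worst-case polynomial algorithm for either problem at any $k\ge2$.

For a quadratic objective, the interface dimension is the rank of an off-diagonal block of one symmetric matrix. It is then a symmetric submodular function of the split, and known algorithms apply (Oum & Seymour, 2007; Nagamochi, 2012; Korhonen & Oum, 2026). For general objectives it is neither symmetric nor submodular, and the rank of the Hessian does not bound it from above. Section 2 states the results, Section 3 gives the laws that interfaces do obey, and Section 4 turns those laws into an algorithm.

## 2 Staging from the Cross-Hessian

Let $V$ be a set of $n\ge2$ *blocks*. Block $v$ holds a vector $x_v$, possibly a single number, ranging over an open box. Let $d$ be the total number of coordinates, and let $f$ be real-analytic on the product $\Omega$ of the boxes. For $A\subseteq V$ write $x_A$ for its coordinates and $\bar A=V\setminus A$.

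A *tree* on a nonempty set $U\subseteq V$ is a rooted binary tree whose leaves are the blocks of $U$. We identify each node with its set of leaves. A *staged program* for $f$ on a tree on $V$ computes a state $\phi_{\{v\}}=\tau_v(x_v)$ at each leaf and a state $\phi_A=\tau_A(\phi_B,\phi_C)$ at each node $A$ with children $B,C$, in such a way that

$$f(x)=\sum_{v\in V}u_v(x_v)+\sum_{A=B\sqcup C}u_A(\phi_B,\phi_C).\tag{1}$$

A *chain* on $U$ is an ordering of $U$, viewed as the tree that joins one block at a time to the preceding prefix. For a chain, (1) takes the form used in dynamic programming:

$$\phi_t=\tau_t(\phi_{t-1},x_{v_t}),\qquad f(x)=\sum_t u_t(\phi_{t-1},x_{v_t}).$$

For disjoint $A,B\subseteq V$, a *stack* is formed from a base point $x$ and probe values $y_1,\dots,y_m$ of $x_B$. Evaluate the cross-Hessian $D_AD_Bf$ at $x$ with $x_B$ replaced by each $y_i$, and place the results one above another, with columns indexed by the coordinates of $A$. Let $\rho(A,B)$ be the largest rank of a stack, and call $\rho(A):=\rho(A,\bar A)$ the *rank* of $A$.

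The first statement carries the identification theorem of Anonymous (2026) from one split to a whole tree, using that paper's payoff differences.

**Proposition 2.1 (Ranks are state dimensions).**

1. *A stack of $d$ probes, drawn with its base point from a joint density, has rank $\rho(A,B)$ almost surely.*
2. *Every $C^2$ staged program for $f$ on an open sub-box has $\dim\phi_A\ge\rho(A)$ at every node.*
3. *Near almost every point of $\Omega$, every tree on $V$ carries an analytic staged program with $\dim\phi_A=\rho(A)$ at all nodes at once.*

Accordingly, the *width* of a tree is the largest rank of a node, and the width of a chain is the largest rank of a prefix. By part 1, one *reading* of $\rho(A,B)$ costs $d$ Hessian evaluations and a rank computation. We count Hessian evaluations, random samples and exact arithmetic operations at unit cost.

**Theorem 2.2 (Optimal staging).** *Let $f$ be real-analytic, let $k\ge1$, and let $U\subseteq V$ be nonempty. There are algorithms that access $f$ only through its Hessian and, with probability one,*

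1. *return a chain on $U$ of width at most $k$, or correctly report that none exists, in time $n^{O(k^2)}d^{O(1)}$;*
2. *return a tree on $U$ of width at most $k$, or correctly report that none exists, in time $n^{O(k^3)}d^{O(1)}$.*

With $U=V$, a negative answer excludes every $C^2$ staged program of that shape and width, on every open sub-box. Allowing $U\ne V$ also covers vector-valued maps and compositions without the additive terms of (1).

**Corollary 2.3 (Hidden compositions).** *Fix $k\ge1$. From the first and second derivatives of an analytic map $F:\Omega\to\mathbb R^m$, one can decide in polynomial time, with probability one, whether $F=\psi(\phi_V)$ on some open sub-box for some tree on $V$, with $\psi$ and all maps $\tau$ of class $C^2$ and all states of dimension at most $k$. The algorithm returns such a tree when there is one.*

The bound on $k$ cannot be dropped unless NP-hard problems are tractable.

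**Theorem 2.4 (Unbounded width is hard).** *From a graph of pathwidth $p$ one can construct, in polynomial time, an integer arithmetic formula for a polynomial with scalar blocks whose narrowest chain and narrowest tree both have width $p+2$. Both problems are therefore NP-hard when $k$ is part of the input.*

For such formulas, Theorem 2.2 also gives an ordinary bounded-error algorithm. The minors of a stack then have polynomially bounded degree, so random integers can replace the real samples (Schwartz, 1980). Proofs are in Appendices A–C.

## 3 How Interfaces Overlap

Ranks are easiest to compare algebraically. Let $K$ be the field of quotients of analytic functions on $\Omega$. Let $K_B$ be the subfield annihilated by all partial derivatives in coordinates of $B$, that is, the functions not depending on $x_B$. Write $\nabla_Af$ for the list of partial derivatives of $f$ in coordinates of $A$.

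**Lemma 3.1 (Rank as a linear dimension).** *For disjoint $A,B$,*

$$\rho(A,B)+1=\dim_{K_B}\operatorname{span}_{K_B}(1,\nabla_Af).\tag{2}$$

One might hope to choose the stages from the blocks of a single Hessian, whose ranks are submodular. Those ranks can be arbitrarily far from the width.

**Example 3.2 (Hessian of rank one, width of order $n$).** On $(0,\infty)^n$ let

$$f(x)=\min_{\theta>0}\Big(\sum_{i=1}^n x_i\theta^{i+1}-\theta\Big).$$

The minimizer $\theta(x)$ is analytic and depends on every coordinate. Since $\partial_if=\theta^{i+1}$, the Hessian has rank one everywhere. An element algebraic over $K_B$ lies in $K_B$, as differentiating its minimal polynomial shows. Hence $\theta$ is transcendental over $K_B$ whenever $B\neq\varnothing$, and (2) gives $\rho(A)=|A|$ for every $A\ne V$. Every chain has width $n-1$, and every tree has width at least $n/2$.

Submodularity would imply $\rho(A\cap B)\le\rho(A)+\rho(B)$. The true law is multiplicative.

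**Proposition 3.3 (Sharp overlap law).** *For all $A,B\subseteq V$,*

$$\rho(A\cap B)+1\le(\rho(A)+1)(\rho(B)+1).$$

*For every pair of positive values of $\rho(A)$ and $\rho(B)$, some polynomial attains equality.*

A change of scale does not restore submodularity. Take $f=c_1p+c_2q+c_3pq+py_1+qy_2$, with $A=\{c_1,c_2,c_3,p\}$ and $B=\{c_1,c_2,c_3,q\}$. Then $A$, $B$ and $A\cup B$ have rank 2, while $A\cap B$ has rank 3. So no strictly increasing function of $\rho$ is submodular.

The following four rules hold for every objective. Throughout, the two arguments of $\rho$ are understood to be disjoint.

**Lemma 3.4 (Rules for interfaces).**

- **(R1)** *The function $\rho$ is nondecreasing in both arguments and subadditive in the first. For $X\subseteq X'$ and $B'\subseteq B$,*
$$\rho(X'\cup W,B')-\rho(X',B')\le\rho(X\cup W,B)-\rho(X,B).$$
- **(R2)** *If $Q\subseteq B$ and $\rho(A,Q)<\rho(A,B)$, then $\rho(A,Q)<\rho(A,Q\cup\{b\})$ for some $b\in B$.*
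- **(R3)** *If $Q\subseteq B$ and $\rho(A,Q)=\rho(A,B)$, then $\rho(X,C)=\rho(X,B\cup C)$ for all $X\subseteq A$ and $C\supseteq Q$.*
- **(R4)** *If $P\subseteq A$ and $\rho(P,B)=\rho(A,B)$, then $\rho(B,P)=\rho(B,A)$.*

Rule (R4) is the reciprocity law. It connects the two directions across a split even though their ranks can differ without bound, as the ranks $1$ and $m$ do in the opening example.

Call $P\subseteq A$ a *source set* of $A$ if $\rho(P,\bar A)=\rho(A)$. Call $Q\subseteq\bar A$ a *probe set* of $A$ if $\rho(A,Q)=\rho(A)$. By (R4), every source set of $A$ is a probe set of $\bar A$. These sets identify the operations that cannot raise a rank.

**Lemma 3.5 (Uncrossing).** *Let $P$ be a source set and $Q$ a probe set of $A$.*

- **(a)** *If $P\subseteq X$, then $\rho(X\cup A)\le\rho(X)$.*
- **(b)** *If $Q\cap X=\varnothing$, then $\rho(X\cap A)\le\rho(X)$.*
- **(c)** *If $P\cap X=\varnothing$, then $\rho(X\setminus A)\le\rho(X)$.*
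- **(d)** *If $X\subseteq X'\subseteq A$ and $W\subseteq\bar A\setminus Q$, then $\rho(X'\cup W)-\rho(X')\le\rho(X\cup W)-\rho(X)$.*

Reciprocity also supplies small probe sets for certain sets whose own rank may be large.

**Lemma 3.6 (Small probe sets between nested splits).** *If $M\subseteq A$, then $M\cup\bar A$ has a probe set $G\subseteq A\setminus M$ with $|G|\le\rho(A)+\rho(M)$. It can be found with $O(n^2)$ readings.*

## 4 Discovery Without a Given Split

Fix $k$ and one of the two problems. A *plan* is a chain of width at most $k$ in the first problem and a tree of width at most $k$ in the second. To *restrict* a chain or tree to a nonempty subset $C$, delete the other leaves and suppress nodes with one child. Its nodes become the nonempty sets $X\cap C$.

Exponentially many sets can have plans, as $f=(\sum_vx_v)^2$ shows. We maintain polynomially many plans from which a plan for every such set can be obtained by restriction.

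A *frame* of $A$ is a pair $\sigma=(P,Q)$ with

$$P\subseteq A,\qquad Q\subseteq\bar A,\qquad |P|,|Q|\le k,\qquad\rho(P,Q)=\rho(A)\le k.$$

Then $P$ is a source set and $Q$ a probe set of $A$. Every set of rank at most $k$ has a frame: grow $Q$ greedily by (R2), then grow $P$ greedily by (2).

**Lemma 4.1 (Trimming).** *Let $\sigma=(P,Q)$ be a frame of some set, and let $Y\subseteq\bar Q$. If any subset of $Y$ has frame $\sigma$, then one such subset, $\operatorname{trim}(Y,\sigma)$, contains all the others. It can be found, or shown not to exist, with $O(n^2)$ readings.*

Trimming already finds single splits. To decide whether a set of rank at most $k$ contains $I$ and avoids $J$, test whether $\operatorname{trim}(V\setminus(J\cup Q),\sigma)$ contains $I$ for one of the $O(n^{2k})$ candidate frames. Combining whole plans requires more information than a frame.

A *record* consists of a plan on a set $A$, a frame $(P,Q)$ of $A$, and a set $O\subseteq A$ of *marks*. For a chain, $O$ consists of the first block. For a tree, $O=P$, or any single block if $P$ is empty.

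For nonempty $\pi\subseteq O$, the nodes $X$ with $X\cap O=\pi$, if there are any, form a path, called a *segment*. There are at most $2|O|-1$ segments. Let $M(\pi,-1)$ be the smallest node of the segment. For $0\le i\le k$, let $M(\pi,i)$ be its largest node of rank at most $i$, when there is one. These nodes are the *milestones*. The *potential* of the record is

$$\Phi=\sum_\pi\sum_{i=0}^k|M(\pi,i)|\le2k(k+1)n,$$

where undefined terms count as zero.

The *type* of a record lists $P$, $Q$ and $O$. For each index $(\pi,i)$ at which $M=M(\pi,i)$ is defined, it also lists:

- the rank of $M$;
- a source set of $M$ of size at most $k$;
- a probe set of $M\cup\bar A$ of size at most $2k$, from Lemma 3.6;
- one block of the sibling of $M$, unless $M=A$.

All choices follow a fixed rule. There are $O(k)$ indices for chains and $O(k^2)$ for trees, each contributing $O(k\log n)$ bits. The number of types is therefore $n^{O(k^2)}$ for chains and $n^{O(k^3)}$ for trees.

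**Lemma 4.2 (Exchange).** *Let a record on $A$ and a record on $A'$ have the same type, with $A'\not\subseteq A$. In polynomial time one can construct a record with the same frame and marks that is either*

1. *on a proper superset of $A$, or*
2. *on $A'$, with larger potential than the given record on $A'$.*

The algorithm keeps a pool of records. In round 1 the pool receives every single block of rank at most $k$, once with each of its frames. Each of rounds $2,\dots,n$ has two steps.

**Join.** Take every pair $(P,Q)$ of disjoint sets of size at most $k$, and every ordered pair of records, possibly equal, from the preceding round. Let their sets be $A_1,A_2$ and their frames $\sigma_i=(P_i,Q_i)$. Compute

$$C_1=\operatorname{trim}(A_1\setminus Q,\ \sigma_1),\qquad C_2=\operatorname{trim}(A_2\setminus(Q\cup P_1),\ \sigma_2).\tag{3}$$

For chains there is no second record, and $C_2$ ranges over single blocks. Proceed if both sets exist and are nonempty and $(P,Q)$ is a frame of $C_1\cup C_2$. Restrict the first plan to $C_1$ and the second to $C_2\setminus C_1$, and join them under a new root, omitting the second if it is empty. Add the result to the pool with frame $(P,Q)$.

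**Reduce.** While two records, on $A$ and $A'$, have the same type, delete the second if $A'\subseteq A$. Otherwise apply Lemma 4.2, replacing the first record in its first case and the second record in its second.

After round $n$, compute a frame of $U$ and look for a record with that frame whose set contains $U$. If there is one, return its restriction to $U$. If there is none, or $U$ has no frame, report that $U$ has no plan.

## 5 Related Work: Baselines and Positioning

Derivative tests for a given split go back to Leontief (1947). Ranks of mixed derivatives bound communication and computation in Abelson (1980) and Mount & Reiter (2002), and Anonymous (2026) uses them to identify interfaces with an additive offset. Proposition 2.1 belongs to this line. Gorman (1968) studied overlapping sets with scalar summaries and organized them into a tree. Section 3 addresses the corresponding question for summaries of any dimension.

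Farhoodi et al. (2019) characterize by differential equations the functions computed on a given tree with scalar intermediate values. Udrescu et al. (2020) search for scalar modules by gradient tests. Pasco & Nouy (2026) define a nonlinear feature-rank with hierarchical formats in view, and observe that it lacks properties of tensor ranks, including symmetry. Corollary 2.3 solves tree selection for the local smooth form of this notion. For multilinear formats, Grelier et al. (2018) adapt the tree by randomized search. Bhargava et al. (2024) prove that order finding for read-once algebraic branching programs is NP-hard and solve it on generic instances.

Closest in mechanism are width algorithms for submodular functions. Oum & Seymour (2007) test branch-width of symmetric submodular functions in polynomial time for fixed $k$, and Korhonen & Oum (2026) make this fixed-parameter tractable. Nagamochi (2012), extending Tamaki (2011), finds bounded-width orders for submodular functions. These methods are faster than ours on quadratic objectives, but Section 3 shows that their hypotheses fail for cubics already.

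Frames and trimming adapt the small witnesses for cuts used by Bojańczyk et al. (2025) and Oum & Sokołowski (2026) in the submodular setting. Recording the last visit to each rank is related to Tamaki's commitment argument and to the typical sequences of Bodlaender & Kloks (1996). Our additions are the rules of Section 3 and an exchange argument that needs only those rules.

## 6 Limitations and Scope

The ranks, and hence the optimal plan, are the same on every open sub-box. The staged programs of Proposition 2.1 are local, however, and we do not claim that one program of the same width covers all of $\Omega$ or the points where a rank drops. We also assume exact rank computations, and we search over arrangements of the given blocks without mixing their coordinates.

The exponents in Theorem 2.2 are large. The theorem settles polynomial-time solvability and does not provide a practical solver. Whether time $g(k)\,d^{O(1)}$ is achievable for some function $g$ is left open.

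## 7 Conclusion

Second derivatives suffice to choose the stages of an analytic objective as well as to measure the state between them. At every fixed width the choice can be made exactly and in polynomial time, for chains and for trees, although interface dimension is neither symmetric nor submodular.

## AI use statement

This paper, including its proofs, was written by an AI model.

## Reproducibility statement

The paper reports no experiments. The appendices contain the proofs.

## A Proofs for Ranks and Interfaces

### A.1 Readings and Staged Programs

*Proof of Lemma 3.1 and Proposition 2.1(1).* Every element of $K_B$ is a quotient of analytic functions of $x_{\bar B}$. Indeed, if $u/v\in K_B$, then $u(z,y)v(z,y')=u(z,y')v(z,y)$, where $z=x_{\bar B}$ and $y,y'$ are values of $x_B$. This holds near a point where $v\neq0$ and hence everywhere. Now fix $y'$ with $v(\cdot,y')\not\equiv0$.

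Let $r+1$ be the right side of (2), and let $d_A$ be the number of coordinates of $A$. A vector $c\in K_B^{d_A}$ satisfies $c\cdot\nabla_Af\in K_B$ exactly when $(D_AD_Bf)c=0$. These vectors form a space of dimension $d_A-r$. After clearing denominators, a basis consists of analytic functions of $x_{\bar B}$. They lie in the kernel of every stack and are independent on a dense set. All minors of order $r+1$ of every stack therefore vanish.

Let $r_m$ be the largest rank of a stack of $m$ probes, so $r_0=0$ and $r_m\le r$. Suppose $r_{m+1}=r_m$, and fix $m$ probes attaining $r_m$. As a function of the base point, their stack is a matrix of rank $r_m$ over $K_B$. Appending $D_AD_Bf$ does not raise its rank over $K$. Its kernel over $K_B$ thus lies in the kernel of $D_AD_Bf$, which gives $r_m\ge r$.

So $r_m$ increases strictly until it reaches $r$, and $r_d=r$. This rank is attained outside the zero set of a nonzero analytic minor, which is a null set. □

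*Proof of Proposition 2.1(2) and (3).* At a node $A$, a staged program has the form $f=g(x_A)+h(\phi_A(x_A),x_{\bar A})$. The rows of any stack inside the sub-box lie in the row space of $D\phi_A$. Part 1, sampled in that sub-box, gives part 2.

For part 3, take a point $x^0$ at which, for every $A$, some stack has rank $\rho(A)$. Almost every point qualifies. For a node $A$ put

$$g_A(x_A)=f(x_A,x^0_{\bar A}),\qquad\delta_{A,y}(x_A)=f(x_A,y)-g_A(x_A).$$

At each $x_A$, the gradients of the $\delta_{A,y}$ span the same space as the rows of all the cross-Hessians $D_AD_{\bar A}f(x_A,y)$. One inclusion follows by integrating along a segment in $y$, and the other by differentiating in $y$. This space has dimension at most $\rho(A)$ everywhere, and exactly $\rho(A)$ at $x_A^0$.

Let $\phi_A$ consist of $\rho(A)$ of the $\delta_{A,y}$ with independent gradients at $x_A^0$. On a neighborhood it is a submersion with connected fibers, and every $\delta_{A,y}$ is constant on those fibers. Let $s_A$ be a local analytic section. Then every $\delta_{A,y}$ is unchanged when $x_A$ is replaced by $s_A(\phi_A(x_A))$.

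Suppose $A$ has children $B,C$. Each coordinate of $\phi_A$ is a difference of two functions $\delta_{B,y}$, and $g_A-g_B$ is one such function, with $x_C$ included in $y$. So $\phi_A$ and $g_A-g_B-g_C$ are unchanged by the replacement in $B$, and likewise by the replacement in $C$. Both are therefore analytic functions of $(\phi_B,\phi_C)$ near $x^0$. Call them $\tau_A$ and $u_A$, and set $u_v=g_{\{v\}}$. The sum (1) telescopes to $g_V=f$. □

*Proof of Corollary 2.3.* Add a block $t\in\mathbb R^m$, put $f=t\cdot F(x)$, and apply Theorem 2.2 with $U$ the original blocks. Extend any tree on $U$ by joining $t$ at a new root.

A composition for $F$ is then a staged program for $f$, so its tree has width at most $k$ by Proposition 2.1(2). Conversely, for a tree of width at most $k$, Proposition 2.1(3) gives $t\cdot F(x)=g(x)+h(\phi_U(x),t)$ locally. Differentiating in $t$ at a fixed value expresses $F$ as an analytic function of $\phi_U$. □

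### A.2 The Overlap Rules

Call a space of vectors *$B$-stable* if entrywise differentiation in any coordinate of $B$ preserves it. We use a standard argument from differential algebra (Kolchin, 1973). For $Q\subseteq B$, a subspace of $K_Q^m$ is $B$-stable exactly when it has a basis with entries in $K_B$. Such a basis gives stability by the product rule. Conversely, in a stable space, the derivative of a reduced echelon basis vector lies in the space and vanishes at every pivot, so it is zero.

Define the space of relations

$$N(A,B)=\{(c_0,c)\in K_B^{1+d_A}:\ c_0+c\cdot\nabla_Af=0\},$$

which has dimension $d_A-\rho(A,B)$. Coordinate vectors independent over a field stay independent over any extension. Hence, for $Q\subseteq B$,

$$\rho(A,Q)=\rho(A,B)\iff N(A,Q)\text{ is }B\text{-stable}.\tag{4}$$

*Proof of Lemma 3.4.*

(R1) The right side of the inequality is the dimension over $K_B$ of the span of $\nabla_Wf$ modulo the span of $(1,\nabla_Xf)$. A spanning list remains spanning when the field grows to $K_{B'}$ and $X$ grows to $X'$. This proves the inequality. Taking $X=X'=\varnothing$ gives monotonicity in the second argument, and taking $X=\varnothing$, $B'=B$ gives subadditivity. Monotonicity in the first argument is immediate.

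(R2) A space that is not $B$-stable fails to be $\{b\}$-stable for some $b\in B$. Apply (4).

(R3) After padding with zeros, $N(X,C)$ consists of the vectors of $N(A,Q)$ that have entries in $K_C$ and vanish on the coordinates of $A\setminus X$. Differentiation in $B$ preserves $N(A,Q)$ by (4), and it preserves both extra conditions. Differentiation in $C$ annihilates these vectors. So $N(X,C)$ is $(B\cup C)$-stable, and (4) applies.

(R4) Let $a$ be a coordinate of $A$. By hypothesis,

$$\partial_af=\mu+\sum_p\lambda_p\,\partial_pf,\qquad\mu,\lambda_p\in K_B,$$

where $p$ runs over the coordinates of $P$. Differentiating in the coordinates of $B$ shows that the derivation $\Delta=\partial_a-\sum_p\lambda_p\partial_p$ annihilates every entry of $\nabla_Bf$. On $K_P$ it agrees with $\partial_a$. Applying $\Delta$ to a relation $c_0+c\cdot\nabla_Bf=0$ with coefficients in $K_P$ therefore gives

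$$\partial_ac_0+(\partial_ac)\cdot\nabla_Bf=0.$$

So $N(B,P)$ is $A$-stable, and (4) applies. □

*Proof of Lemma 3.5.*

(a) Put $B=\overline{X\cup A}$. By (R1),

$$\rho(X\cup A)-\rho(X,B)\le\rho(A,\bar A)-\rho(P,\bar A)=0,$$

and $\rho(X,B)\le\rho(X)$.

(b) Apply (R3) with $B=\bar A$ and $C=\bar X$ to obtain

$$\rho(X\cap A)=\rho(X\cap A,\bar X)\le\rho(X).\tag{5}$$

(c) By (R4), $P$ is a probe set of $\bar A$. Apply (b) to $\bar A$.

(d) The equality in (5), applied to $X\cup W$ and to $X'\cup W$, gives $\rho(X)=\rho(X,\overline{X\cup W})$ and $\rho(X')=\rho(X',\overline{X'\cup W})$. The claim is now the inequality in (R1). □

*Proof of Lemma 3.6.* Put $D=A\setminus M$, so that $\bar D=M\cup\bar A$. Greedily choose $R\subseteq D$ with $\rho(R,\bar A)=\rho(D,\bar A)$ and $|R|\le\rho(D,\bar A)\le\rho(A)$. By (R4), $\rho(\bar A,R)=\rho(\bar A,D)$. Hence

$$\rho(\bar D,D)\le\rho(M,D)+\rho(\bar A,D)\le\rho(M)+\rho(\bar D,R).$$

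By (R2), at most $\rho(M)$ greedy additions extend $R$ to a set $G\subseteq D$ with $\rho(\bar D,G)=\rho(\bar D,D)$. □

*Proof of Proposition 3.3.* Put $g=(1,\nabla_{A\cap B}f)$. For $D$ disjoint from $A\cap B$, consider the vectors $\partial^\alpha g$ over all multi-indices $\alpha$ in the coordinates of $D$. Their annihilator over $K$ is $D$-stable, and its vectors with entries in $K_D$ form $N(A\cap B,D)$. Their span over $K$ thus has dimension $\rho(A\cap B,D)+1$.

List the multi-indices on $\bar A$ in graded lexicographic order. Keep $\alpha$ when $\partial^\alpha g$ is outside the span of its predecessors. The kept set $\mathcal A$ has at most $\rho(A)+1$ elements. It is closed downward coordinatewise, because differentiating a dependence at $\alpha$ gives one at $\alpha+e_i$. Define $\mathcal B$ from $\bar B$ in the same way.

Every multi-index on $\bar A\cup\bar B$ is a sum $\alpha+\beta$ with $\alpha$ on $\bar A$ and $\beta$ on $\bar B$. Expand $\partial^\alpha g$ over $\mathcal A$ and apply $\partial^\beta$. This gives a combination of vectors $\partial^{\alpha'}\partial^{\beta'}g$ with $\alpha'\in\mathcal A$ and $\beta'$ on $\bar B$. Now expand each $\partial^{\beta'}g$ over $\mathcal B$ and apply $\partial^{\alpha'}$. By downward closure, only indices in $\mathcal A+\mathcal B$ remain. So $\rho(A\cap B)+1\le|\mathcal A||\mathcal B|$.

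For equality, take $f=\sum c_{ij}p^iq^j$ over $0\le i\le b$ and $0\le j\le a$. Let $A$ contain every variable but $q$, and $B$ every variable but $p$. By (2), the ranks of $A$, $B$ and $A\cap B$ are $a$, $b$ and $(a+1)(b+1)-1$. □

## B Proofs for the Algorithm

References to (a)–(d) are to Lemma 3.5.

*Proof of Lemma 4.1.* Put $r=\rho(P,Q)$ and repeat the following. If $P\not\subseteq Y$, report failure. If some $a\in Y$ has $\rho(P\cup\{a\},\bar Y)>r$, delete $a$ from $Y$. If there is no such $a$, return $Y$.

A deleted block lies in no subset $C\subseteq Y$ with frame $\sigma$, since otherwise $\rho(C)\ge\rho(P\cup\{a\},\bar Y)>r$. On return, $\rho(P,\bar Y)=r$ and no block of $Y$ enlarges the corresponding span in (2). So $\rho(Y)=r$, and $\sigma$ is a frame of $Y$. □

*Proof of Lemma 4.2.* Let $T$ and $T'$ be the plans on $A$ and $A'$, with common frame $(P,Q)$ and marks $O$. Both $A$ and $A'$ contain $O$ and avoid $Q$.

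*Step 1: locating a difference.* The largest node of each segment is a milestone, so the root $A'$ is one. Let $M'$ be an inclusion-minimal milestone of $T'$ not contained in $A$, and let $\pi$ index its segment.

The smallest node of a segment is either a marked leaf or the union of two children that are the largest nodes of their own segments. By minimality, $M'$ is neither. So there is a largest milestone $L'$ of its segment strictly below it, and $L'\subseteq A$. Write the path between them as

$$L'=X_0\subset X_1\subset\dots\subset X_m=M',$$

and put $r=\rho(M')$. Since $M'$ is the largest node of its segment of rank at most $i$ for some $i\ge r$, it is also the milestone with index $(\pi,r)$. Moreover,

$$\text{every node of this segment strictly above }L'\text{ has rank at least }r.\tag{6}$$

Otherwise the milestone with index $(\pi,r-1)$ would lie strictly between $L'$ and $M'$.

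For $1\le t\le m$ put

$$S_t=X_t\setminus X_{t-1},\qquad J_t=X_t\cap A,\qquad W_t=X_t\setminus A.$$

For chains, each $S_t$ is a single block. For trees, $S_t$ is a node avoiding $Q$ and avoiding $O\supseteq P$. By (b) and (c), its subtree restricts to plans on $S_t\cap A$ and on $S_t\setminus A$. We attach these pieces below, skipping any that are empty.

*Step 2: the case where $\rho(J_t)\ge r$ for all $1\le t\le m$.* Let $M$ be the milestone of $T$ with index $(\pi,r)$. Equality of types gives three facts:

- $\rho(M)=r$;
- $M$ contains a source set of $M'$;
- $M\cup\bar A$ has a probe set $G$ disjoint from $M\cup M'$.

Put $M^+=(M\cup M')\cap A$. By (b) and then (a),

$$\rho(M^+)\le\rho(M\cup M')\le\rho(M)=r.$$

The set $M^+\cup W_t$ avoids $G$ and meets $M\cup\bar A$ in $M\cup W_t$. Apply (b) to $M\cup\bar A$, and then apply (d) to $J_t\subseteq M^+\subseteq A$:

$$\rho(M\cup W_t)\le\rho(M^+\cup W_t)\le\rho(M^+)+\rho(X_t)-\rho(J_t)\le\rho(X_t).\tag{7}$$

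At $t=m$ this says $\rho(M\cup W_m)\le\rho(M)$. By (d) again,

$$\rho(Z\cup W_m)\le\rho(Z)\qquad\text{whenever }M\subseteq Z\subseteq A.\tag{8}$$

In $T$, attach the pieces $S_1\setminus A,\dots,S_m\setminus A$ successively just above $M$. The new nodes on that path are the sets $M\cup W_t$, and each former ancestor $Z$ of $M$ becomes $Z\cup W_m$. By (7) and (8), the result is a plan on $A\cup W_m$. For chains it is a chain with the same first block, because $M$ is a prefix.

The set $A\cup W_m$ properly contains $A$, contains $P$, avoids $Q$, and has rank at most $\rho(A)=\rho(P,Q)$. So $(P,Q)$ is a frame of it. This is outcome 1.

*Step 3: the remaining case.* Choose $\nu\in\{1,\dots,m\}$ minimizing $j=\rho(J_\nu)$, so that $j<r$. In $T'$, rebuild $X_\nu$ from $L'$ by attaching first $S_1\cap A,\dots,S_\nu\cap A$ and then $S_1\setminus A,\dots,S_\nu\setminus A$. The new nodes on this path are the sets $J_t$ and $J_\nu\cup W_t$ for $1\le t\le\nu$. By (b), $\rho(J_t)\le\rho(X_t)$. By (d) and the choice of $\nu$,

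$$\rho(J_\nu\cup W_t)\le\rho(J_\nu)+\rho(X_t)-\rho(J_t)\le\rho(X_t).$$

The result is therefore a plan on $A'$ with the same frame and marks.

Only the segment indexed by $\pi$ changes. The nodes it loses are among $X_1,\dots,X_{\nu-1}$, none of which was a milestone, so no term of $\Phi$ decreases. The common type names a block of $S_1$, the sibling of $L'$, and that block also belongs to $A$. Hence $J_\nu\supsetneq L'$. By (6), every former node of the segment with rank at most $j$ was contained in $L'$. The term with index $(\pi,j)$ therefore increases strictly. This is outcome 2. □

*Proof of Theorem 2.2.* With probability one, all readings are correct.

*Step 1: every record holds a plan.* In a join, the nodes of the $i$-th plan avoid $Q_i$, which is a probe set of $C_i$. By (b), restriction to $C_i$ gives a plan. For trees, $C_2$ also avoids $P_1$, a source set of $C_1$. By (c), further restriction to $C_2\setminus C_1$ gives a plan. The new root has a frame and so has rank at most $k$. Reductions produce plans by Lemma 4.2. The final restriction to $U$ gives a plan by (b).

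*Step 2: no set with a plan is missed.* Say that the pool *covers* $(A,\sigma)$ if it has a record with frame $\sigma$ whose set contains $A$. Neither deletion nor replacement destroys coverage.

We claim that after round $j$ the pool covers $(A,\sigma)$ whenever $|A|\le j$, the set $A$ has a plan, and $\sigma=(P,Q)$ is a frame of $A$. Round 1 is immediate. For $|A|=j>1$, let $B_1,B_2$ be the children of the root of a plan on $A$.

For trees, choose frames $\sigma_i=(P_i,Q_i)$ of $B_i$. By induction, there are records on sets $A_i\supseteq B_i$ with those frames. The set $B_1$ avoids $Q$, and $B_2$ avoids $Q\cup P_1$. By Lemma 4.1, the sets in (3) exist and satisfy $C_i\supseteq B_i$. Thus $C_1\cup C_2=A\cup C_1\cup C_2$. Since $A$ contains the source set $P_i$ of each $C_i$, two applications of (a) give

$$\rho(C_1\cup C_2)\le\rho(A)=\rho(P,Q).$$

For chains, let $B_2$ be the last block and take $C_2=B_2$. The same argument for $C_1$, with one application of (a), gives the same inequality.

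In both cases $C_1\cup C_2$ contains $P$ and avoids $Q$, so $\sigma$ is a frame of it. The join therefore covers $(A,\sigma)$, proving the claim. After round $n$, the final lookup succeeds whenever $U$ has a plan.

*Step 3: running time.* Let $\Theta$ bound the number of types. The pool has $n^{O(k)}$ records after round 1 and at most $\Theta$ after each reduction. A join step thus creates at most $\Theta^2n^{O(k)}$ records. Each replacement increases the pair $(|A|,\Phi)$ of the replaced record lexicographically, so each record is replaced $O(k^2n^2)$ times at most. Types, trims and exchanges take polynomial time. The total is polynomial in $\Theta$, $n^k$ and $d$, and the type counts of Section 4 give the two bounds. □

## C Proof of Hardness

A *path decomposition* of a graph is a sequence of vertex sets in which each vertex occupies a nonempty interval and each edge lies in some set. The pathwidth is the least possible size of the largest set, minus one. Computing it is NP-hard (Arnborg et al., 1987). It also equals the least $p$ for which the vertices can be ordered so that every prefix has at most $p$ vertices with a neighbor outside that prefix (Kinnersley, 1992).

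*Proof of Theorem 2.4.* Let the graph have vertices $1,\dots,N$, edge set $E$ and pathwidth $p$. Take a variable $z$ and variables $x_1,\dots,x_{N(N+2)}$, divided into $N$ groups of size $N+2$. Let $s_v$ be the sum of group $v$, and put

$$f=\sum_jx_jz^j+H(s),\qquad H(s)=\sum_{uv\in E}s_u^{v+1}s_v^{u+1}+\sum_vs_v^{N+3}.$$

For $x_j$ in group $v$ we have $\partial f/\partial x_j=z^j+H_v$, where

$$H_v=(N+3)s_v^{N+2}+\sum_{u:\,uv\in E}(u+1)s_v^us_u^{v+1}.$$

*Step 1: the ranks.* If $z\notin A$, the distinct powers of $z$ and (2) give $\rho(A)=|A|$.

Suppose $z\in A\ne V$. Call a vertex *started* if its group meets $A$, and *finished* if its group lies in $A$. Call it *live* if it is started and either it or a neighbor is unfinished. We claim that

$$\rho(A)=1+\#\{\text{live vertices}\}.\tag{9}$$

Modulo $K_{\bar A}$, the span in (2) is generated by $\partial_zf$ and the $H_v$ of the live vertices. View these as polynomials over $K_{\bar A}$ in the variables outside $A$. After an affine change of those variables, the unfinished $s_u$ are among the coordinates. The polynomial $\partial_zf$ has degree exactly one.

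Consider a linear dependence modulo constants. For an unfinished live $v$, the monomial $s_v^{N+2}$ occurs only in $H_v$, so the coefficient of $H_v$ vanishes. A finished live $v$ has an unfinished neighbor $u$. Among the remaining generators, the monomial $s_u^{v+1}$, of degree at least two, occurs only in $H_v$, so that coefficient vanishes too. The coefficient of $\partial_zf$ must then vanish. This proves (9).

*Step 2: the upper bound.* Read $z$ first, and then the groups in a vertex order attaining $p$. At each prefix, at most $p$ finished vertices and one unfinished vertex are live. The chain has width at most $p+2$. Single variables have rank at most one, so the same bound holds when the chain is viewed as a tree.

*Step 3: the lower bound.* Take a tree of width $w\le p+2\le N+1$, and follow the path from the leaf $z$ to the root. Each sibling along it avoids $z$ and so contains at most $w<N+2$ variables. Hence every vertex is unfinished at the first node where it is started, and that node is not the root. At that node the vertex is live, together with all its started neighbors.

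Each vertex is live on an interval of the path. The live sets at the nodes below the root therefore form a path decomposition. By (9), each has size at most $w-1$, so $p\le w-2$. The bound applies in particular to chains. □
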